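\documentclass[10pt,twoside,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\br}[1]{\llbracket #1\rrbracket}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title[Localization by noise]{Stochastic $p$-Laplace equation on $\R^d$: a sharp criterion for localization by noise}
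\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the $p$-Laplace equation on $\R^d$, $p>2$, with It\^o noise $\eps\sigma(u)\,dW$ and a bounded, non-negative, non-zero initial datum of compact support. The noise has unit variance and a non-negative, uniformly continuous spatial covariance. The coefficient $\sigma$ is Lipschitz, vanishes at $0$, has a positive lower bound on each half-line $[a,\infty)$ with $a>0$, and satisfies a monotonicity condition near $0$. We prove that the support of the solution remains in a bounded set for all time if and only if $\int_0^1\sigma(s)^{-2/p}\,ds<\infty$, whatever the dimension and the intensity $\eps>0$. If the integral diverges, then almost surely the solution reaches almost every point. If it converges, then the total mass tends to zero although its mean is conserved, and the tail of the final radius lies between two powers. The main tool is a Lyapunov functional built from weighted Lorentz quasi-norms.
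\end{abstract}

\maketitle

\section{Introduction}

Fix a filtered probability space $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\ge0},\PP)$ with the usual conditions. This paper concerns the long-time behaviour of the support of the solution of
\begin{equation}\label{eq:spde}
\begin{aligned}
du-{\rm div}\big(|\nabla u|^{p-2}\nabla u\big)\,dt&=\eps\,\sigma(u)\,dW(t,x),\qquad (t,x)\in(0,\infty)\times\R^d,\\
u(0,x)&=u_0(x)\ge0 .
\end{aligned}
\end{equation}
Here $p>2$, $\eps>0$, $\sigma$ is a real Lipschitz function with $\sigma(0)=0$, and $W$ is a spatially coloured Wiener process. The equation is understood in the It\^o sense.

Without noise, \eqref{eq:spde} describes turbulent infiltration in a porous medium, with $u$ the moisture content \cite{diaz}. A compactly supported datum produces a wetting front. The mass is conserved, and the front advances like $t^{1/(d(p-2)+p)}$, so that every point eventually becomes wet \cite{kamin}.

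Well-posedness of the stochastic problem on $\R^d$ is due to Schmitz and Zimmermann \cite{schmitz}. Majee \cite{majee} proved a small noise large deviation principle in $C([0,T];L^2(\R^d))$ and, for bounded noise operators, a quadratic transportation cost inequality; see \cite{kavin} for bounded domains. Thus, on a fixed time interval, a weak noise is exponentially unlikely to change the solution appreciably. We ask whether it can change the eventual outcome of the infiltration: \emph{can an arbitrarily weak noise, which conserves the expected mass, stop the front for ever?} Under the assumptions of Section \ref{sec:technical}, we show that it does so exactly when
\begin{equation}\label{eq:test}
\int_0^1\frac{ds}{\sigma(s)^{2/p}}<\infty .
\end{equation}
For $\sigma(s)=s^\gamma$ near zero, with $\gamma\ge1$, this means $\gamma<p/2$. In particular, linear noise stops the front for every $p>2$ and in every dimension.

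The literature on supports of degenerate stochastic equations deals mainly with finite speed of propagation and waiting times. For the porous medium equation with multiplicative noise we refer to Barbu and R\"ockner \cite{barbu}, Gess \cite{gess}, and Fischer and Gr\"un \cite{fischer}. Conservative noise is treated in the recent papers \cite{grun,sauerbrey}, and nonlocal noise in \cite{lv}. These properties concern bounded time intervals. The compact support property of stochastic heat equations \cite{mueller,han} has a different cause, namely a noise coefficient which is not Lipschitz at zero. To our knowledge, confinement for all time under a Lipschitz noise was previously available only when the noise is linear and constant in space. In that case a random time change, as in Lototsky \cite{lototsky}, reduces the problem to the deterministic one; see Remark \ref{rem:explicit}. No such reduction is available for spatially varying noise or nonlinear $\sigma$.

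Our results also differ from the known picture for linear diffusion. For $p=2$, $d\ge3$ and short-range correlations, a weak linear noise does not destroy the mass; see \cite{mukherjee}, and \cite{chen} for lattice models. For $p>2$ we find no such weak disorder phase for linear noise.

Condition \eqref{eq:test} has a deterministic counterpart. For the equation $\Delta_pu=f(u)$ with non-decreasing absorption $f$, the convergence of $\int_0(sf(s))^{-1/p}ds$ separates the compact support principle from the strong maximum principle \cite{vazquez,pucci}. Localization by absorption in parabolic problems is surveyed in \cite{kalashnikov}. Our theorem says that the noise acts on the front like the absorption $f(s)=\sigma(s)^2/s$. Equation \eqref{eq:spde}, however, has no absorption term. For a functional $\int\Phi(u)\,dx$, It\^o's formula gives the drift
\begin{equation}\label{eq:obstacle}
\int\Phi''(u)\Big(\frac{\eps^2}{2}\sigma(u)^2-|\nabla u|^p\Big)dx ,
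\end{equation}
in which noise and diffusion always have opposite signs. This is the main obstacle.

\subsection{Aim and outline of the paper}
Our aim is to prove that \eqref{eq:test} is necessary and sufficient for localization, and to estimate the probability of an unusually deep penetration. The argument has three parts.

\begin{itemize}
\item[a)] Under \eqref{eq:test} we construct a Lyapunov functional.
\begin{itemize}
\item[i)] On a small cell we use a smooth version of the square root of the Lorentz quasi-norm of $L^{q,1/2}$, with $q$ large. It is an increasing function of convex integrals of $u$, so diffusion lowers it up to flux terms. We show that a noise which is almost constant on the cell lowers it too, in the mean (Lemma \ref{lem:noise}). This removes the sign conflict in \eqref{eq:obstacle}. Summing fractional powers over cells is an idea borrowed from the fractional moment method for directed polymers \cite{comets}.
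\item[ii)] We insert a weight which grows as fast as the flux terms allow. Condition \eqref{eq:test} says precisely that this weight becomes infinite at a finite distance.
\item[iii)] The resulting functional can have positive drift only while the solution is large somewhere. The quadratic variation of the mass controls the total duration of these episodes.
\end{itemize}
\item[b)] When \eqref{eq:test} fails, we follow a smoothed distance from a given point to the set where $u$ exceeds a decreasing level. Dividing by such a level to gain a positive term is adapted from the expansion of positivity of DiBenedetto, Gianazza and Vespri \cite{dgv}. An isoperimetric inequality then forces the distance down to zero.
\item[c)] The extinction of the mass and the lower tail bound follow from a) by martingale arguments.
\end{itemize}

Section \ref{sec:technical} contains the assumptions and the main results, and Section \ref{sec:apriori} the a-priori estimates. Parts a), b) and c) are carried out in Sections \ref{sec:loc}, \ref{sec:inv} and \ref{sec:tail}.

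\section{Preliminaries and technical framework}\label{sec:technical}

The letters $c,C$ denote positive constants which may change from line to line. Unless stated otherwise, they may depend on $d,p,\eps,\sigma,u_0$ and the noise. An integral without a domain is taken over $\R^d$ with respect to $dx$, and $\|\cdot\|_q$ is the norm of $L^q(\R^d)$.

Let $B$ be a cylindrical Wiener process on a separable Hilbert space $\mathcal H$ with norm $\|\cdot\|$, and let $W(t,x)=\langle\ee(x),B(t)\rangle$ for a map $\ee:\R^d\to\mathcal H$. We assume the following.

\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $u_0\in L^\infty(\R^d)$ is non-negative, has compact support, and is not a.e.\ zero.
\item\label{A2} $\ee$ is uniformly continuous, $\|\ee(x)\|=1$, and $Q(x,y):=\langle\ee(x),\ee(y)\rangle\ge0$ for all $x,y$.
\item\label{A3} $\sigma:\R\to\R$ is Lipschitz, $\sigma(0)=0$, and $\inf_{s\ge a}\sigma(s)>0$ for every $a>0$.
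\item\label{A4} There is $s_0\in(0,1]$ such that each of the functions $\sigma(s)/s$ and $\sigma(s)/s^{p/2}$ is monotone on $(0,s_0]$.
\end{enumerate}

Assumption \ref{A2} covers every spatially homogeneous noise with a continuous, non-negative correlation function equal to $1$ at the origin. No smoothness or decay of correlations is required. In \ref{A4} either direction of monotonicity is allowed.

\begin{defi}
A strong solution of \eqref{eq:spde} is an adapted process $u$ such that, for every $T>0$, we have $u\in L^2(\Omega;C([0,T];L^2(\R^d)))$ and $\nabla u\in L^p(\Omega\times(0,T)\times\R^d)^d$, and such that almost surely the time-integrated equation holds in distributions for all $t\ge 0$.
\end{defi}

Since $\|\ee\|=1$, the noise coefficient is a Lipschitz map from $L^2(\R^d)$ to the Hilbert--Schmidt operators from $\mathcal H$ to $L^2(\R^d)$. Hence the following result of \cite{schmitz} applies; see also \cite[Theorem 2.1]{majee}.

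\begin{thm}
Under \ref{A1}--\ref{A3}, equation \eqref{eq:spde} has a unique strong solution.
\end{thm}

\subsection{Localization of the support}
The solution is non-negative (Lemma \ref{lem:basic}). Define the wetted set, its radius and the mass by
\[
\cW=\Big\{x:\int_0^\infty u(t,x)\,dt>0\Big\},\qquad
\cR=\operatorname*{ess\,sup}_{x\in\cW}|x|,\qquad M_t=\int u(t).
\]
By continuity in $L^2$, $u(t)$ vanishes a.e.\ outside $\cW$ for every $t\ge0$. Our main result is the following dichotomy.

\begin{thm}\label{thm:main}
Let $d\ge1$, $p>2$, $\eps>0$, and assume \ref{A1}--\ref{A4}.
\begin{itemize}
\item[{\rm(a)}] If $\int_0^1\sigma(s)^{-2/p}\,ds<\infty$, then $\cR<\infty$ almost surely.
\item[{\rm(b)}] If $\int_0^1\sigma(s)^{-2/p}\,ds=\infty$, then almost surely $\R^d\setminus\cW$ has Lebesgue measure zero.
\end{itemize}
\end{thm}

\begin{rem}
The critical power $\sigma(s)=s^{p/2}$ near zero does not localize, however large $\eps$ is. If $\sigma(s)=s^{p/2}\log^\beta(1/s)$ near zero, then localization holds if and only if $\beta>p/2$.
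\end{rem}

\subsection{Mass and penetration depth}

\begin{thm}\label{thm:tail}
In the situation of Theorem \ref{thm:main}(a), $\E M_t=M_0$ for all $t$, while $M_t\to0$ almost surely as $t\to\infty$. Moreover, there are $c,C>0$ such that
\begin{equation}\label{eq:tail}
c\,R^{-d-\frac{p}{p-2}}\le\PP(\cR>R)\le C\,R^{-\frac1p}\qquad\text{for all }R\ge1 .
\end{equation}
\end{thm}

Thus the penetration depth is finite but has no exponential moment. The two exponents in \eqref{eq:tail} differ, and we do not determine the exact tail for a general covariance.

\begin{rem}\label{rem:explicit}
The exponent in the lower bound cannot be improved under our assumptions. Let $\sigma(s)=s$, let $W$ be a single Brownian motion, and put $E_t=e^{\eps W(t)-\eps^2t/2}$. Then $u(t)=E_t\,U(\int_0^tE_s^{p-2}ds)$, where $U$ solves the deterministic equation. By Dufresne's identity \cite{dufresne}, the tail of $\int_0^\infty E_s^{p-2}ds$ at $z$ is of order $z^{-1/(p-2)}$. The growth rate of the deterministic front then gives $\PP(\cR>R)\asymp R^{-d-p/(p-2)}$.
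\end{rem}

\section{A-priori estimates}\label{sec:apriori}

The assumptions and \eqref{eq:test} are unchanged when $\sigma$ is replaced by $\eps\sigma$. \emph{From now on we take $\eps=1$.} Let $L$ be the Lipschitz constant of $\sigma$, and set
\[
\theta(s)=\frac{\sigma(s)}{s},\quad\theta(0)=0;\qquad
g(s)=\theta(s\wedge s_0),\qquad \ell(s)=s\,\sigma(s)^{-2/p}\quad(s>0).
\]
Then
\begin{equation}\label{eq:ell}
s^{p-2}=\ell(s)^p g(s)^2\qquad\text{for }0<s\le s_0 .
\end{equation}
The length $\ell(s)$ is the distance covered by diffusion, at height $s$, during the time $g(s)^{-2}$ which the noise needs to change that height by a fixed factor. Condition \eqref{eq:test} reads $\int_0^{s_0}\ell(s)\,ds/s<\infty$.

\begin{lem}\label{lem:sigma}
There is $\Gamma\ge1$ such that $g(s)\le\Gamma g(s')$ for $0<s\le s'$. If \eqref{eq:test} holds, then $\ell$ is non-decreasing on $(0,s_0]$, $\ell(0+)=0$, and $\Gamma$ can be chosen so that
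\[
|sg'(s)|\le\Gamma g(s)\ \text{ a.e.\ on }(0,\infty),\qquad s\ell'(s)\le(1+\Gamma)\ell(s)\ \text{ a.e.\ on }(0,s_0).
\]
\end{lem}

\begin{proof}
By \ref{A4}, $g$ is monotone, and so is $\ell$ on $(0,s_0]$. Under \eqref{eq:test}, $\ell$ must therefore be non-decreasing with $\ell(0+)=0$.

If $g$ is non-increasing, then $g(s_0)\le g\le L$ and $|sg'|\le2L$, which gives both assertions on $g$. If $g$ is non-decreasing, the first assertion is trivial, and under \eqref{eq:test} identity \eqref{eq:ell} gives $0\le sg'\le\frac{p-2}{2}g$. The bound on $\ell'$ also follows from \eqref{eq:ell}.
\end{proof}

We use the following standard form of It\^o's formula. Let $\Phi\in C^2(\R)$ have bounded second derivative, and let $k(t)>0$ be of class $C^1$. Let $\chi(t,x)$ be locally Lipschitz, with $\chi$, $\nabla\chi$ and $\partial_t\chi$ decaying exponentially in $x$, locally uniformly in $t$. Then $v=u/k$ satisfies
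\begin{align}
d\int\chi\Phi(v)={}&-k^{p-2}\int\Big(\chi\Phi''(v)|\nabla v|^p+\Phi'(v)|\nabla v|^{p-2}\nabla v\cdot\nabla\chi\Big)\,dt\notag\\
&+\int\Big(\tfrac12\chi v^2\Phi''(v)\theta(u)^2-\frac{\dot k}{k}\chi v\Phi'(v)+\partial_t\chi\,\Phi(v)\Big)\,dt\notag\\
&+\Big\langle\int\chi v\Phi'(v)\theta(u)\ee,\,dB\Big\rangle .\label{eq:ito}
\end{align}
It is obtained by mollifying in space, applying the scalar formula and passing to the limit, as in \cite[Appendix A]{dhv}. The limit is justified because the paths of $u$ lie in $C([0,T];L^2)\cap L^p(0,T;W^{1,p})$, by the inequality $\|u\|_p\le C(\|u\|_2+\|\nabla u\|_p)$. If $\Phi(0)=\Phi'(0)=0$, a cut-off argument allows $\chi\equiv1$.

\begin{lem}\label{lem:basic}
Almost surely, $u\ge0$ and $\sup_{t\le T}\|u(t)\|_q<\infty$ for all $T$ and all $q\in[1,\infty)$. Moreover,
\[
M_t\le N_t:=M_0+\int_0^t\Big\langle\int\sigma(u(s))\ee,\,dB(s)\Big\rangle .
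\]
There is $r_0>0$ such that $\nu_t:=d\langle N\rangle_t/dt$ satisfies, for every ball $O$ of radius at most $r_0$,
\begin{equation}\label{eq:nu}
\frac12\Big(\int_O\sigma(u(t))\Big)^2\le\nu_t\le L^2M_t^2 .
\end{equation}
\end{lem}

\begin{proof}
Let $\Phi$ be convex, with $\Phi(0)=\Phi'(0)=0$, $\Phi''$ bounded and $s^2\Phi''\le C\Phi$. By \eqref{eq:ito}, $e^{-CL^2t}\int\Phi(u(t))$ is a non-negative supermartingale.

The choice $\Phi''(s)=s^-\wedge1$ gives $u\ge0$. Next take $\Phi_n''(s)=(|s|\wedge n)^{q-2}$ for $q\ge2$, and $\Phi_n(s)=\sqrt{s^2+n^{-2}}-n^{-1}$ for $q=1$. In both cases $C$ is independent of $n$. The maximal inequality, monotone convergence and interpolation give the $L^q$ bounds.

For the last choice, $s^2\Phi_n''(s)\le|s|$ and $s^2\Phi_n''(s)\to0$. Dropping the gradient term in \eqref{eq:ito} and letting $n\to\infty$ gives $M\le N$. Finally,
\[
\nu_t=\iint Q(x,y)\sigma(u(t,x))\sigma(u(t,y))\,dx\,dy .
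\]
Here $0\le Q\le1$, and $Q\ge1/2$ for $|x-y|\le2r_0$ if $r_0$ is small.
\end{proof}

\section{Localization: Proof of Theorem \ref{thm:main}(a)}\label{sec:loc}

Throughout this section we assume \eqref{eq:test}.

\subsection{A functional which the noise decreases}
Let $\alpha\in(0,1/8]$ and $\kappa\in(0,1)$ be parameters, and put $m=(2\Gamma+1)/\alpha$. Let $\phi,\psi\in C^2(\R)$ vanish on $(-\infty,0]$ and satisfy
\[
\phi''(v)=(v-1)^+\wedge1,\qquad\psi''(v)=(v^+\wedge1)^m .
\]
Set $h=\phi+\kappa\psi$. For any of these functions we write $h_1(v)=vh'(v)$ and $h_2(v)=vh_1'(v)=h_1(v)+v^2h''(v)$. Since $h''$ is non-decreasing, so is $h(v)/v^2$. From the definitions, for $v\ge0$,
\begin{equation}\label{eq:h}
\begin{gathered}
2h\le v^2h'',\qquad h(2)\ge\tfrac16,\qquad h\le C\min\{v^2,v^{m+2}\},\\
\psi_1+\psi_2\le C_m\psi,\qquad h_1+h_2\le C_{m,\kappa}h .
\end{gathered}
\end{equation}

In this subsection $u\ge0$ is a fixed non-zero function in $L^2\cap L^{m+2}$, and $\chi$ is a bounded positive weight. We write $v=u(x)/k$ for $k>0$, and define
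\[
\mu(k)=\int\chi h(v),\qquad V(\chi)=\int_0^\infty\mu(k)^\alpha\frac{dk}{\sqrt k},\qquad
\cG(\chi)=\int_0^\infty\Big(\int_{\{u>k\}}\chi\Big)^\alpha g(k)^2\frac{dk}{\sqrt k}.
\]
The definition of $\cG$ is also used for non-negative weights. By \eqref{eq:h},
\begin{equation}\label{eq:mu}
\mu(k)\le C\|\chi\|_\infty\min\big\{k^{-2}\|u\|_2^2,\ k^{-m-2}\|u\|_{m+2}^{m+2}\big\}.
\end{equation}
Hence $V(\chi)<\infty$, and $\sqrt k\,\mu(k)^\alpha\to0$ at $0$ and at $\infty$. Since $\int_{\{u>k\}}\chi\le6\mu(k/2)$ and $\mu$ is non-increasing,
\begin{equation}\label{eq:weak}
\cG(\chi)\le CV(\chi),\qquad\int_{\{u>k\}}\chi\le6\,k^{-1/(2\alpha)}V(\chi)^{1/\alpha}.
\end{equation}
For a function $f(x,k)$ we abbreviate
\[
\br{f}=\int_0^\infty\mu(k)^{\alpha-1}\Big(\int\chi f(\cdot,k)\Big)\frac{dk}{\sqrt k}.
\]
The next lemma converts error terms into multiples of $\cG$.

\begin{lem}\label{lem:dyadic}
Let $0\le\zeta(x)\le1$, and let $\varphi$ be non-decreasing with $0\le\varphi\le h$. Then
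\[
\br{\zeta\,\varphi(v)\,g(u\vee k)^2}\le4^\Gamma S(\varphi)\,\cG(\zeta\chi),\qquad
S(\varphi):=\sum_{j\in\Z}\varphi(2^{j+1})^\alpha\,2^{-j/2}\,4^{\Gamma j^-}.
\]
Moreover, $S(\phi)$ is bounded by an absolute constant, $S(\kappa\psi)=\kappa^\alpha S(\psi)<\infty$, and $S(h)<\infty$.
\end{lem}

\begin{proof}
Let $A_j=\{2^jk<u\le2^{j+1}k\}$ and $n_j=\int_{A_j}\zeta\chi\varphi(v)$. On $A_j$, Lemma \ref{lem:sigma} gives $g(u\vee k)\le2^{\Gamma(1+j^-)}g(2^jk)$. Since $n_j\le\mu(k)$,
\[
\mu(k)^{\alpha-1}n_j\le n_j^\alpha\le\varphi(2^{j+1})^\alpha\Big(\int_{\{u>2^jk\}}\zeta\chi\Big)^\alpha .
\]
Integrate in $k$, take $2^jk$ as the new variable, and sum over $j$. The assertions on $S$ follow from \eqref{eq:h}, because $2\alpha\le1/4$, $m\alpha=2\Gamma+1$, and $\phi(v)\le v^2\one_{\{v>1\}}$.
\end{proof}

Let $Y(k)=\int\chi h_1(v)\theta(u)\ee\in\mathcal H$. According to \eqref{eq:ito}, the noise contributes to the drift of $V(\chi)$ the quantity
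\[
I(\chi)=\frac\alpha2\br{v^2h''(v)\theta(u)^2}-\frac{\alpha(1-\alpha)}2\int_0^\infty\mu^{\alpha-2}\|Y\|^2\frac{dk}{\sqrt k}.
\]

\begin{lem}\label{lem:noise}
One can fix $\alpha$ and $\kappa$, and find $c_0,C_0>0$, all depending only on $\Gamma$ and $L$, such that the following holds. For every unit vector $\ee_0\in\mathcal H$, with $\zeta(x)=\frac12\|\ee(x)-\ee_0\|$,
\[
I(\chi)\le-c_0\,\cG(\chi)+C_0\,\cG(\zeta\chi)+\alpha C_0\br{h(v)\one_{\{u>s_0\}}}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: integration by parts in the level.} Put
\[
\xi(x,k)=\theta(u)\ee(x)-g(k)\ee_0,\qquad\mu_1=\int\chi h_1(v)=-k\mu'(k),
\]
and $Z(k)=\int\chi h_1(v)\big(\theta(u)^2-\|\xi\|^2\big)$. Expanding $\|Y-\mu_1g(k)\ee_0\|^2\ge0$ gives $\|Y\|^2\ge\mu_1Z$. Since $(1-\alpha)\mu^{\alpha-2}\mu_1=k(\mu^{\alpha-1})'$, we obtain
\[
-(1-\alpha)\int_0^\infty\mu^{\alpha-2}\|Y\|^2\frac{dk}{\sqrt k}
\le-\int_0^\infty\sqrt k\,Z\,(\mu^{\alpha-1})'\,dk
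=\int_0^\infty\mu^{\alpha-1}\Big(\frac Z2+kZ'\Big)\frac{dk}{\sqrt k}.
\]
The boundary terms vanish because $|Z|\le C\mu$. Furthermore,
\[
kZ'=-\int\chi h_2\big(\theta(u)^2-\|\xi\|^2\big)+2kg'(k)\int\chi h_1\langle\xi,\ee_0\rangle .
\]
As $v^2h''=h_2-h_1$, the terms $h_2\theta(u)^2$ cancel, and
\[
I(\chi)\le\frac\alpha2\br{-\tfrac12h_1\theta(u)^2+(h_2-\tfrac12h_1)\|\xi\|^2+2kg'(k)h_1\langle\xi,\ee_0\rangle}.
\]
We now use $\theta(u)^2\ge g(k)^2-2g(k)\|\xi\|$ and $|kg'|\le\Gamma g$ to get
\begin{equation}\label{eq:I}
I(\chi)\le-\frac\alpha4\br{h_1g(k)^2}+\frac\alpha2\br{\mathcal E},\qquad
\mathcal E:=h_2\|\xi\|^2+3\Gamma h_1g(k)\|\xi\| .
\end{equation}

\emph{Step 2: the negative term does not degenerate as $\alpha\to0$.} By Lemma \ref{lem:sigma},
\[
\sqrt k\,g(k)^2\ge\frac1{2\Gamma^2}\int_0^kg(s)^2\frac{ds}{\sqrt s}.
\]
Hence, by Fubini's theorem,
\[
\frac\alpha4\br{h_1g(k)^2}=\frac14\int_0^\infty\sqrt k\,g(k)^2(-\mu^\alpha)'\,dk
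\ge\frac1{8\Gamma^2}\int_0^\infty\mu(s)^\alpha g(s)^2\frac{ds}{\sqrt s}\ge3c_0\,\cG(\chi).
\]
In the last step we used $\mu(s)\ge\frac16\int_{\{u>2s\}}\chi$ and $g(s)\ge2^{-\Gamma}g(2s)$. The constant $c_0$ depends only on $\Gamma$.

\emph{Step 3: the error.} With $\Delta=|g(u)-g(k)|$ we have
\[
\|\xi\|\le\Delta+2g(k)\zeta+L\one_{\{u>s_0\}},\qquad \max\{\Delta,\,g(k)\}\le\Gamma g(u\vee k).
\]
We claim that
\[
\phi_2\Delta^2+\phi_1g(k)\Delta\le C_\Gamma\,\phi\,g(u\vee k)^2 .
\]
For $v\le1$ both sides vanish. For $v\ge2$ we have $\phi_1+\phi_2\le C\phi$. For $1<v<2$ we have $\phi=(v-1)^3/6$, $\phi_1\le(v-1)^2$ and $\phi_2\le5(v-1)$, while $\Delta\le C_\Gamma(v-1)g(u)$ by Lemma \ref{lem:sigma}. This proves the claim.

Together with \eqref{eq:h}, the claim gives
\[
\mathcal E\le\big(C_\Gamma\,\phi+C_{\Gamma,\alpha}\,\kappa\psi+C_{\Gamma,\alpha,\kappa}\,\zeta h\big)g(u\vee k)^2+C_{\Gamma,\alpha,\kappa,L}\,h\one_{\{u>s_0\}}.
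\]
By Lemma \ref{lem:dyadic}, the terms containing $\phi$ and $\kappa\psi$ contribute at most $(C_\Gamma\alpha+C_{\Gamma,\alpha}\kappa^\alpha)\cG(\chi)$ to \eqref{eq:I}. Choose first $\alpha$ and then $\kappa$ so that this is at most $2c_0\cG(\chi)$. One more application of Lemma \ref{lem:dyadic} bounds the term containing $\zeta$.
\end{proof}

The parameters $\alpha,m,\kappa$ are fixed from now on.

\subsection{A weight which blows up at a finite distance}
Let $b=d+\Gamma+1/(2\alpha)$. Let $\eta\in(0,1)$ and $a\in(0,s_0)$ be two further parameters such that
\begin{equation}\label{eq:r}
r:=\ell(a)/\eta\quad\text{satisfies}\quad r\le r_0,\qquad r^p\le s_0^{p-2}.
\end{equation}
For $z\in\R$ put
\[
\varrho(z)=\eta^{-1}\ell\big(ae^{-z^+/b}\big),\qquad\Theta(z)=\int_0^z\varrho(z')\,dz' .
\]
By Lemma \ref{lem:sigma}, $\varrho\le r$ and $|\varrho'|\le\varrho$. By \eqref{eq:test},
\[
D:=\Theta(+\infty)=\frac b\eta\int_0^a\sigma(s)^{-2/p}\,ds<\infty .
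\]
Thus $\Theta$ is an increasing bijection from $\R$ onto $(-\infty,D)$. Set $\Theta^{-1}=+\infty$ on $[D,\infty)$. For $R>0$, $n\in\mathbb N$ and $i\in\Z^d$, define
\begin{gather*}
w(x)=\min\big\{\Theta^{-1}(x_1-R),\ n-|x|/r\big\},\qquad\chi_i(x)=e^{w(x)-|x/r-i|},\\
k_*(x)=ae^{-w(x)^+/b},\qquad\rho(x)=\varrho(w(x))=\ell(k_*(x))/\eta .
\end{gather*}
The parameter $n$ is a truncation, to be removed at the end.

The function $\Theta(w)=\min\{x_1-R,\Theta(n-|x|/r)\}$ is $1$-Lipschitz. Therefore
\begin{equation}\label{eq:chi}
|\nabla\chi_i|\le2\chi_i/\rho,\qquad\text{and also}\qquad\chi_i\le e^{n-|i|}.
\end{equation}
Let $O_y$ be the ball with centre $y$ and radius $\rho(y)/3$. Since $|\Theta(z\pm1)-\Theta(z)|\ge\varrho(z)/e$, we have $|w-w(y)|\le1$ on $O_y$. So on $O_y$ the functions $k_*$ and $\rho$ differ from their values at $y$ by a factor of at most $3$, and each $\chi_i$ by a factor of at most $4$.

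We write $\mu_i$ and $Y_i$ for $\mu$ and $Y$ with the weight $\chi_i$. The contribution of the $p$-Laplacian to the drift of $\mu_i(k)$ is
\[
\mathcal A_i(k)=-\int\chi_ik^{-2}h''(v)|\nabla u|^p-\int k^{-1}h'(v)|\nabla u|^{p-2}\nabla u\cdot\nabla\chi_i .
\]

\begin{lem}\label{lem:diffusion}
There are $\delta\in(0,1/2)$ and $C_1$, independent of $\eta,a,R,n$, with the following property. Let $K\ge1$, and let $0\le u\in L^2\cap W^{1,p}$ satisfy
\begin{equation}\label{eq:S}\tag{S$_K$}
\big|\{u>Kk_*(y)/6\}\cap O_y\big|\le\delta|O_y|\qquad\text{for all }y\in\R^d .
\end{equation}
Then, for all $i$ and $k$,
\[
\mathcal A_i(k)+C_0\int\chi_ih(v)\one_{\{u>s_0\}}\le C_1\eta^pK^{p-2}\int\chi_ih(v)\,g(u\vee k)^2 .
\]
\end{lem}

\begin{proof}
All integrands below are taken to be zero on $\{u=0\}$. By \eqref{eq:r}, $\one_{\{u>s_0\}}\le u^{p-2}\rho^{-p}$. By \eqref{eq:h}, \eqref{eq:chi} and Young's inequality, the left-hand side is therefore at most
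\begin{equation}\label{eq:young}
-\int\chi_ih(v)u^{-2}|\nabla u|^p+C\int\chi_ih(v)u^{p-2}\rho^{-p}.
\end{equation}

Where $u\le k_*$, identity \eqref{eq:ell} and the monotonicity of $\ell$ give $u^{p-2}\le(\eta\rho)^pg(u)^2$. Where $k_*<u\le Kk_*$, it gives $u^{p-2}\le K^{p-2}(\eta\rho)^pg(k_*)^2$. In both cases
\[
u^{p-2}\rho^{-p}\le\Gamma^2\eta^pK^{p-2}g(u\vee k)^2 .
\]

It remains to absorb the integral over $\{u>Kk_*\}$. Let $G(s)=(h(s/k)s^{p-2})^{1/p}$. This function is increasing, $G(s/2)\le G(s)/2$, and $sG'\le CG$. On $O_y$ put
\[
f=\big(G(u)-G(Kk_*(y)/6)\big)^+ .
\]
Then $G(u)\le2f$ on $O_y\cap\{u>Kk_*\}$, and $|\nabla f|^p\le Ch(v)u^{-2}|\nabla u|^p$. By \eqref{eq:S}, $f$ vanishes outside a fraction $\delta\le1/2$ of $O_y$. H\"older's inequality and the Sobolev--Poincar\'e inequality with exponent $p(1+1/d)$ give
\[
\int_{O_y}f^p\le C\delta^{1/(d+1)}\rho(y)^p\int_{O_y}|\nabla f|^p .
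\]
By Besicovitch's theorem, $\R^d$ is covered by balls $O_y$ with overlap bounded in terms of $d$. Multiplying by $\chi_i(y)\rho(y)^{-p}$ and summing, we get
\[
\int_{\{u>Kk_*\}}\chi_ih(v)u^{p-2}\rho^{-p}\le C\delta^{1/(d+1)}\int\chi_ih(v)u^{-2}|\nabla u|^p .
\]
For small $\delta$ this is absorbed by the first term in \eqref{eq:young}.
\end{proof}

\subsection{The supermartingale}
Let $\cV_t=\sum_{i\in\Z^d}V(\chi_i)$, evaluated at the solution $u(t)$. By \eqref{eq:mu}, \eqref{eq:chi}, Lemma \ref{lem:basic} and dominated convergence, this is a finite continuous process.

\begin{prop}\label{prop:super}
One can fix $\eta$ and $a$, and find $c_1,c_2,C_2>0$, all independent of $R$ and $n$, such that the following holds. For $K\ge1$ let $\tau=\inf\{t:N_t\ge c_1K\text{ or }\cV_t\ge c_2\}$. Then
\[
\cV_{t\wedge\tau}\exp\big(-C_2K^{p-2}\langle N\rangle_{t\wedge\tau}\big)
\]
is a supermartingale.
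\end{prop}

\begin{proof}
\emph{Step 1: choice of $\eta$ and $a$.} Fix $\eta$ so that $4^\Gamma S(h)C_1\eta^p\le c_0/2$.

Let $\zeta_i(x)=\frac12\|\ee(x)-\ee(ri)\|$, and let $\omega\le2$ be the modulus of continuity of $\ee$. On the cube of side $r$ centred at $rl$, $l\in\Z^d$, we have
\[
\zeta_i\chi_i\le\gamma_{i-l}\,\chi_l,\qquad\gamma_j:=e^{\sqrt d-|j|}\,\omega\big(r(|j|+\sqrt d)\big).
\]
Thus $\zeta_i\chi_i\le\sum_l\gamma_{i-l}\chi_l$ on $\R^d$. By the subadditivity of $s\mapsto s^\alpha$,
\[
\sum_i\cG(\zeta_i\chi_i)\le\Big(\sum_j\gamma_j^\alpha\Big)\sum_l\cG(\chi_l).
\]
As $a\to0$ we have $r\to0$, and $\sum_j\gamma_j^\alpha\to0$ by dominated convergence. Fix $a$ so that \eqref{eq:r} holds and $C_0\sum_j\gamma_j^\alpha\le c_0/2$.

\emph{Step 2: verification of the density condition.} Suppose first that $w(y)>0$. Let $i$ be a lattice point nearest to $y/r$, so that $\chi_i\ge ce^{w(y)}$ on $O_y$. Since $\ell(s)\ge cs$ on $(0,s_0]$, we have $\rho(y)\ge ck_*(y)$. By \eqref{eq:weak} and the choice of $b$,
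\[
\frac{|\{u(t)>k_*(y)/6\}\cap O_y|}{|O_y|}\le Ce^{-w(y)}k_*(y)^{-d-1/(2\alpha)}\cV_t^{1/\alpha}\le C\cV_t^{1/\alpha}.
\]
For small $c_2$ this is at most $\delta$ when $t<\tau$.

Now suppose that $w(y)\le0$. Then $k_*(y)=a$, and $O_y$ has radius $r/3$. For small $c_1$, Chebyshev's inequality and $M_t\le c_1K$ give the inequality in \eqref{eq:S} at $y$. If this inequality fails at $y$ with $K$ replaced by $1$, then \eqref{eq:nu} and \ref{A3} imply
\[
\nu_t\ge c_3:=\frac12\Big(\delta|O_y|\inf_{s\ge a/6}\sigma(s)\Big)^2>0 .
\]
Put $K_t=1$ if $\nu_t<c_3$, and $K_t=K$ otherwise. We have shown that $u(t)$ satisfies (S$_{K_t}$) for $t<\tau$.

\emph{Step 3: It\^o's formula.} By \eqref{eq:ito} and Lemma \ref{lem:diffusion}, on $[0,\tau]$ we have $d\mu_i(k)\le\beta_i(k)\,dt+\langle Y_i(k),dB\rangle$, where
\[
\beta_i(k)=\int\chi_i\Big(\tfrac12v^2h''\theta(u)^2-C_0h\one_{\{u>s_0\}}+C_1\eta^pK_t^{p-2}h\,g(u\vee k)^2\Big).
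\]
By \eqref{eq:h}, $|\beta_i|+\|Y_i\|\le C_K\mu_i$. We may therefore apply It\^o's formula to $(\mu_i+s)^\alpha$ and let $s\downarrow0$. This gives
\[
d\mu_i^\alpha\le\Big(\alpha\mu_i^{\alpha-1}\beta_i-\frac{\alpha(1-\alpha)}2\mu_i^{\alpha-2}\|Y_i\|^2\Big)dt+\alpha\mu_i^{\alpha-1}\langle Y_i,dB\rangle ,
\]
with all terms read as zero if $u(t)=0$.

Every coefficient here is bounded by $C_K\mu_i^\alpha$. After localization, \eqref{eq:mu} and \eqref{eq:chi} allow us to integrate against $dk/\sqrt k$ and sum over $i$, by the stochastic Fubini theorem. We apply Lemma \ref{lem:noise} with $\ee_0=\ee(ri)$, and Lemma \ref{lem:dyadic} to the last term of $\beta_i$. The terms containing $\one_{\{u>s_0\}}$ cancel. By Step 1, the drift of $\cV$ is at most
\[
\Big(-c_0+\frac{c_0}2+\frac{c_0}2K_t^{p-2}\Big)\sum_i\cG(\chi_i)
\le CK^{p-2}\one_{\{\nu_t\ge c_3\}}\cV_t\le C_2K^{p-2}\nu_t\,\cV_t ,
\]
where we used \eqref{eq:weak}. So the process in the statement is a non-negative local supermartingale with deterministic initial value, and hence a supermartingale.
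\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(a)}
Let $K\ge\max\{1,M_0/c_1\}$. The non-negative local martingale $N$ satisfies $\PP(\sup_tN_t\ge c_1K)\le M_0/(c_1K)$. Its expected quadratic variation up to the hitting time of $c_1K$ is at most $c_1KM_0$. Consequently,
\[
\PP\Big(\sup_tN_t\ge c_1K\ \text{ or }\ \langle N\rangle_\infty>K^2\Big)\le C/K .
\]
For large $R$ we have $w\le(x_1-R)/r$ on the support of $u_0$. Hence $\cV_0\le Ce^{-\alpha R/r}$, uniformly in $n$. Proposition \ref{prop:super} and the maximal inequality give
\[
\PP\Big(\sup_t\cV_t>c_2\Big)\le\frac CK+C\exp\Big(C_2K^p-\frac{\alpha R}r\Big).
\]
Choose $K^p=\alpha R/(2rC_2)$. Since $\cV_t$ is non-decreasing in $n$, we obtain, for all large $R$,
\begin{equation}\label{eq:good}
\PP\Big(\sup_n\sup_{t\ge0}\cV_t\le c_2\Big)\ge1-CR^{-1/p}.
\end{equation}

On the half-space $\{x_1\ge R+D\}$ we have $w=n-|x|/r$. If $u(t)$ did not vanish a.e.\ there, then $\cV_t$ would tend to infinity with $n$. So on the event in \eqref{eq:good}, $u(t)=0$ a.e.\ on this half-space for all $t\ge0$. The same argument applies to each of the $2d$ coordinate directions. Therefore
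\[
\PP\big(\cR>\sqrt d\,(R+D)\big)\le CR^{-1/p}.
\]
This proves Theorem \ref{thm:main}(a) and the upper bound in \eqref{eq:tail}.\qed

\section{Invasion of the whole space: Proof of Theorem \ref{thm:main}(b)}\label{sec:inv}

We now assume that $\int_0^{s_0}\ell(s)\,ds/s=\infty$. Of Lemma \ref{lem:sigma} we use only the first assertion. The parameters of Section \ref{sec:loc} play no role here.

\subsection{An isoperimetric estimate}
Let $F(v)=1-((1-\sqrt v)^+)^3$ for $v\ge0$. This function is concave, of class $C^2$ on $(0,\infty)$, and equal to $1$ on $[1,\infty)$. For $0<v<1$,
\[
F'(v)=\frac{3(1-\sqrt v)^2}{2\sqrt v},\qquad F''(v)=-\frac{3(1-v)}{4v^{3/2}} .
\]
It follows that
\begin{equation}\label{eq:F}
F\le3\sqrt v,\qquad F(1-F)\le2vF',\qquad F'\le2v|F''|,\qquad\max\{vF',\,v^2|F''|\}\le F .
\end{equation}
Fix $y\in\R^d$. For $\lambda\in(0,1]$ put
\[
\chi(x)=c_d\,e^{-(1+1/\lambda)|x-y|},\qquad c_d^{-1}=\int e^{-|x|}.
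\]
For $0\le v\in W^{1,p}(\R^d)$ define
\[
\Psi=\int\chi F(v),\qquad\bar\Psi=\frac{\Psi}{\int\chi},\qquad
\mathcal D=\int_{\{v>0\}}\chi\big(\lambda^p|F''(v)||\nabla v|^p+vF'(v)\big).
\]

\begin{lem}\label{lem:cheeger}
There is $c_4=c_4(d)>0$ such that $\mathcal D\ge2c_4\Psi(1-\bar\Psi)$.
\end{lem}

\begin{proof}
Every log-concave probability density on $\R^d$ satisfies an $L^1$-Poincar\'e (Cheeger) inequality \cite{bobkov}. By scaling, for bounded $G\in W^{1,1}_{\rm loc}$ with $\chi$-mean $\bar G$,
\[
\int\chi|G-\bar G|\le C_d\,\lambda\int\chi|\nabla G| .
\]
Take $G=F(v)^3$, which is a Lipschitz function of $v$. By \eqref{eq:F}, on $\{0<v<1\}$,
\[
\lambda|\nabla G|\le27\,vF'\,\lambda|\nabla v|\le27\big(vF'+2\lambda^p|F''||\nabla v|^p\big),\qquad0\le F-G\le4vF' .
\]
Elsewhere $F=G$ and $\nabla G=0$ a.e. Hence $\int\chi|F-\bar\Psi|\le C\mathcal D$, and
\[
\Psi(1-\bar\Psi)=\int\chi F(1-F)+\int\chi F(F-\bar\Psi)\le C\mathcal D .\qedhere
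\]
\end{proof}

\subsection{Choice of the level and of the length scale}
Let $\ell_1=\ell$ if $\ell$ is non-decreasing on $(0,s_0]$, and $\ell_1\equiv\ell(s_0)$ otherwise. Then $\ell_1$ is non-decreasing, $\ell_1\le\ell$, and $\int_0^{s_0}\ell_1\,ds/s=\infty$. Choose $\eta>0$ with $\eta\ell(s_0)\le1$ and $\Gamma^2\eta^p\le c_4/4$, and put
\[
\Lambda(s)=\frac{\eta\,\ell_1(s)}{1+\int_s^{s_0}\ell_1(z)\,dz/z},\qquad0<s\le s_0 .
\]
This function is locally Lipschitz and non-decreasing, and
\[
\Lambda\le\min\{1,\eta\ell\},\qquad\Lambda(0+)=0,\qquad\int_0^{s_0}\Lambda(s)\frac{ds}s=\infty .
\]

By Young's inequality and \eqref{eq:F}, there is $A=A(p)>1/2$ such that
\begin{equation}\label{eq:A}
2F'(v)z^{p-1}\le\tfrac12|F''(v)|z^p+\big(A-\tfrac12\big)vF'(v)\qquad(v>0,\ z\ge0).
\end{equation}
Define a level $k(t)$, a length $\lambda(t)$ and a deterministic clock $\vartheta(t)$ by
\[
\lambda=\Lambda(k),\qquad\dot\vartheta=k^{p-2}\lambda^{-p},\qquad\dot k=-Ak\dot\vartheta,\qquad k(0)=s_0,\quad\vartheta(0)=0 .
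\]
The inequality $\Lambda(s)\le\Lambda(s)^ps^{2-p}+s^{(p-2)/(p-1)}$ shows that $\int_0^{s_0}\Lambda^ps^{1-p}ds=\infty$. So $k$ stays positive for all $t$ and decreases to zero. Hence
\begin{equation}\label{eq:J}
\lambda(t)\downarrow0,\qquad J(t):=\int_0^t\lambda\,d\vartheta=\frac1A\int_{k(t)}^{s_0}\Lambda(s)\frac{ds}s\to\infty .
\end{equation}
Moreover, by \eqref{eq:ell} and Lemma \ref{lem:sigma},
\begin{equation}\label{eq:weaknoise}
\theta(s)^2\le\Gamma^2g(k)^2\le\Gamma^2\eta^p\dot\vartheta\le\tfrac14c_4\dot\vartheta\qquad\text{for }0\le s\le k(t).
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}(b)}
Evaluate $\Psi$, $\bar\Psi$ and $\mathcal D$ at $v=u(t)/k(t)$ and $\lambda=\lambda(t)$. Apply \eqref{eq:ito} to the function $\Phi(v)=F(v+s)$, $s>0$, extended to negative $v$ as a $C^2$ function with bounded second derivative. Since $|\nabla\chi|\le2\chi/\lambda$, the flux term is controlled by \eqref{eq:A} with $z=\lambda|\nabla v|$.

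Now let $s\downarrow0$. We use Fatou's lemma for the gradient term and dominated convergence for the other terms. By \eqref{eq:F} and \eqref{eq:weaknoise}, $\Psi$ is a continuous semimartingale and
\[
d\Psi\ge\big(\tfrac12\mathcal D-\tfrac18c_4\Psi\big)d\vartheta+\Big(\int\partial_t\chi\,F(v)\Big)dt+d\mathcal M,\qquad
d\langle\mathcal M\rangle\le\tfrac14c_4\Psi^2\,d\vartheta ,
\]
for a martingale $\mathcal M$.

Put $X=\lambda\log\Psi\le0$. The quantity $-X$ is the smoothed distance mentioned in the introduction, and $X_0$ is finite by \ref{A1}. As long as $\Psi>0$, It\^o's formula and Lemma \ref{lem:cheeger} give
\[
dX\ge c_4\big(\tfrac34-\bar\Psi\big)dJ+\frac\lambda\Psi\,d\mathcal M
+\dot\lambda\Big(\log\Psi+\int\frac{|x-y|}{\lambda}\,\frac{\chi F(v)}\Psi\Big)dt .
\]
By Jensen's inequality for the probability density $\chi F(v)/\Psi$,
\[
\int\frac{|x-y|}{\lambda}\,\frac{\chi F(v)}\Psi\le\log\Big(\frac{c_d}\Psi\int e^{-|x-y|}F(v)\Big)\le-\log\Psi .
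\]
Since $\dot\lambda\le0$, the last term in $dX$ is non-negative. Therefore
\begin{equation}\label{eq:X}
0\ge X_t\ge X_0+c_4\int_0^t\big(\tfrac34-\bar\Psi\big)dJ+\int_0^t\frac\lambda\Psi\,d\mathcal M .
\end{equation}

The last integral has quadratic variation at most $c_4J(t)/4$. So the right-hand side of \eqref{eq:X} is almost surely bounded below on bounded time intervals. It follows that $\Psi$ never vanishes and that \eqref{eq:X} holds for all $t$. By the law of large numbers for martingales, the last integral is $o(J(t))$ almost surely. In view of \eqref{eq:J}, the inequality $\bar\Psi_t\le1/2$ cannot hold for all large $t$.

Since $F(v)\le\one_{\cW}$ a.e., we conclude that for each $y$, almost surely,
\[
\limsup_{\lambda\to0}\frac{\int_{\cW}\chi}{\int\chi}\ge\frac12 .
\]
By Fubini's theorem, almost surely this holds for a.e.\ $y$. The normalized weights form a radially decreasing approximate identity, so the ratio converges to $\one_{\cW}(y)$ for a.e.\ $y$. Hence almost every point belongs to $\cW$.\qed

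\section{Mass and penetration depth: Proof of Theorem \ref{thm:tail}}\label{sec:tail}

We assume \eqref{eq:test} again. The upper bound in \eqref{eq:tail} was proved in Section \ref{sec:loc}.

\subsection{Extinction of the mass}
Apply \eqref{eq:ito} with $\Phi(v)=v$, $k=1$, and smooth cut-off functions equal to $1$ on larger and larger balls. Since $\cR<\infty$, the flux term eventually vanishes, and we obtain $M=N$. By the upper bound in \eqref{eq:nu}, $M$ is a square integrable martingale on bounded intervals. Thus $\E M_t=M_0$.

Being non-negative, $M$ converges almost surely, and $\int_0^\infty\nu_t\,dt<\infty$. Choose random times $t_j\to\infty$ with $\nu_{t_j}\to0$. By \eqref{eq:nu} and \ref{A3}, $u(t_j)\to0$ in measure on the ball of radius $\cR$.

Almost surely, the event in \eqref{eq:good} occurs for some integer $R$. The corresponding weight $\chi_0$, with $n=1$, has a positive lower bound on the ball of radius $\cR$. By \eqref{eq:weak}, there is then a finite random constant $C$ such that $|\{u(t)>k\}|\le Ck^{-4}$ for all $k\ge1$ and $t\ge0$. Hence the functions $u(t_j)$ are uniformly integrable, and $M_{t_j}\to0$. It follows that $M_t\to0$.

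\subsection{The lower bound}
Let $R\ge1$, $K>M_0$ and $T_K=\inf\{t:M_t=K\}$. Since $M_t\to0$, optional stopping gives $\PP(T_K<\infty)=M_0/K$.

For a large integer $j$, let $\PP'$ be the probability conditioned on $\{T_K<\infty,\ \|u(T_K)\|_2\le j\}$, with expectation $\E'$. Under $\PP'$, the process $\tilde u(t)=u(T_K+t)$ solves the same equation with initial mass $K$. By \eqref{eq:nu}, its mass $\tilde M$ satisfies $\E'(\tilde M_t-K)^2\le K^2(e^{L^2t}-1)$. So there is $t_0=t_0(L)>0$ with
\begin{equation}\label{eq:keep}
\PP'(\tilde M_{t_0}\ge K/2)\ge3/4 .
\end{equation}

Let $\varsigma=\inf\{t:\int_{\{|x|>R\}}\tilde u(t)^2>0\}$ and $f(t)=\E'[\|\tilde u(t)\|_2^2\,\one_{\{t<\varsigma\}}]$. For $t<\varsigma$, the inequalities of H\"older and Poincar\'e give
\[
2\|\nabla\tilde u\|_p^p\ge c_R\|\tilde u\|_2^p,\qquad c_R=c\,R^{-p-d(p-2)/2}.
\]
By \eqref{eq:ito} with $\Phi(v)=v^2$ and by Jensen's inequality,
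\[
f(t)-f(s)\le\int_s^t\big(L^2f-c_Rf^{p/2}\big)\,dt'\qquad(0\le s\le t).
\]
Since $p>2$, comparison with the corresponding ordinary differential equation gives a bound which does not depend on $f(0)$:
\[
f(t_0)\le C\,c_R^{-2/(p-2)}\le CR^{d+\frac{2p}{p-2}} .
\]
On $\{\cR\le R\}$ we have $\varsigma=\infty$ and $\tilde M_{t_0}^2\le CR^d\|\tilde u(t_0)\|_2^2$. Hence
\[
\PP'\big(\tilde M_{t_0}\ge K/2,\ \cR\le R\big)\le CK^{-2}R^{2d+\frac{2p}{p-2}} .
\]
This is at most $1/4$ for $K=C'R^{d+p/(p-2)}$, with $C'$ large and independent of $j$ and $R$. By \eqref{eq:keep}, we then have $\PP'(\cR>R)\ge1/2$. Letting $j\to\infty$, we obtain
\[
\PP(\cR>R)\ge\frac{M_0}{2K}=c\,R^{-d-\frac p{p-2}} .
\]
The proof of Theorem \ref{thm:tail} is finished.\qed

\end{document}
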